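# MINIMAX RATES IN BIASED SAMPLING MODELS WITH MANY SMALL SAMPLES

Claude

*Autonomous unpublished manuscript*

Gill, Vardi and Wellner (1988) showed that a distribution $G$ can be estimated efficiently from a fixed number $s$ of biased samples when a certain graph is connected. They listed the case $s\to\infty$ as a further problem.

We determine how far any estimator can extend their result. Suppose that the average sampling distribution has a $G$-density between $1/B$ and $B$, and that the information operator is bounded below by $\gamma$. For fixed $B\ge20$ and all $\gamma\le2^{-9}$ we find the minimax error for the mean of a bounded function, in the worst case over weight functions, up to constant factors in the bound and in its exponent. With $s\ge2$ samples of size $m$ and $n=sm$, it is
$$\min\{1,(\gamma n)^{-1/2}\}+\exp\Big\{-\Theta\Big(\gamma m+\sqrt{\gamma m\min(m,\log s)}\Big)\Big\}.$$
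Uniformly consistent estimation is thus possible in some cases where nearly every sample is cut off from the others in the empirical graph. If each observation may have its own weight function, and all sampling densities are at most $d$ with $24\le d\le n$, the exponent is $\Theta(\gamma n/d)$ and this gain disappears.

For fixed $\gamma$ and equal sample sizes, the variance of the fixed-$s$ theory is attained when $s\le cn/\log n$, while uniform $\sqrt n$-consistency is impossible for some designs when $s\ge Cn/\log n$.

*Key words and phrases.* Biased sampling, Chebyshev polynomials, connectedness, incidental parameters, minimax lower bounds, Vardi's estimator.

## 1. Introduction: Many samples and quantitative connectedness

*The model.* Let $G$ be an unknown distribution on a measurable space $\mathbf X$. We observe independent $X_i\sim F_i$, $i=1,\dots,n$, where
$$dF_i=\tilde w_i\,dG,\qquad \tilde w_i=w_i/W_i,\qquad 0<W_i=G(w_i)<\infty. \tag{1.1}$$
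Here $G(f)=\int f\,dG$. The weight functions $w_i\ge0$ are known, and together with $\mathbf X$ they form the *design*. An $s$-sample model arises by repeating weight functions. We call a design *balanced* if it consists of $s$ samples of a common size $m$. In that case the index $i$ will run over samples.

Vardi (1985) showed that the nonparametric MLE $\mathbb G_n$ exists and is unique when a directed graph $\mathbf G^*$ on the samples is strongly connected. This graph has an edge $i\to j$ if $w_i$ is positive at some observation from sample $j$. Gill, Vardi and Wellner (1988), henceforth GVW, proved that $\mathbb G_n$ is asymptotically normal and efficient for fixed $s$ when the corresponding population graph is connected. Their Problem 6.2 concerns growing $s$. The following example shows the difficulty.

EXAMPLE 1.1 (Strata joined at one point). Let $\mathbf X=\{0,1,\dots,s\}$, and take $m$ observations with each weight $w_j=1_{\{j\}}+s^{-1}1_{\{0\}}$. If $\hat p_j$ is the proportion of zeros in sample $j$, then
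$$1/\mathbb G_n\{0\}=s^{-1}\sum_{j=1}^s1/\hat p_j . \tag{1.2}$$
Averaging over $j$ does not remove the upward bias of the terms. One sample without a zero destroys strong connectedness of $\mathbf G^*$. We want to know whether these are defects of $\mathbb G_n$ or of the data.

*Assumptions.* Put $\bar F=n^{-1}\sum_iF_i$ and $1/r=d\bar F/dG$. Define
$$\mathcal E(f)=\sum_{i=1}^n\operatorname{Var}_{F_i}f,\qquad Uf=\frac1n\sum_{i=1}^n\tilde w_i\{f-F_i(f)\}.$$
Then $\langle f,Uf\rangle_G=\mathcal E(f)/n$, and $U$ is the information operator in the proof of GVW's Theorem 3.1.

ASSUMPTION B (Boundedness). $B^{-1}\le r\le B$ a.e. $G$.

ASSUMPTION C (Connectedness). $\mathcal E(f)\ge\gamma n\operatorname{Var}_Gf$ for all $f\in L_2(G)$, where $0<\gamma\le1$.

ASSUMPTION D (Density bound). $\tilde w_i\le d$ a.e. $G$, for every $i$.

Boundedness of $r$ and $1/r$ is a hypothesis of GVW's efficiency theorem. Under it, their graph is connected exactly when Assumption C holds for some $\gamma>0$. For a balanced design, Assumption B implies Assumption D with $d=Bs$.

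For $h\in L_2(G)$, let $\psi$ solve $U\psi=h-G(h)$ with $G(\psi)=0$. The variance bound of GVW for estimating $G(h)$ is
$$\sigma^2(h)=\operatorname{Cov}_G(h,\psi)=\mathcal E(\psi)/n\le\gamma^{-1}\operatorname{Var}_Gh. \tag{1.3}$$
Their theory therefore suggests an error of order $(\gamma n)^{-1/2}$, however many samples there are. We show that a second term is needed, and that it is exponential in
$$g=\gamma n/d\qquad\text{or}\qquad\kappa=\gamma m+\sqrt{\gamma m\min(m,\log s)} \tag{1.4}$$
for general and balanced designs, respectively.

*Earlier work.* Bickel and Ritov (1991) treat the regression model behind Problem 6.2 when the covariate takes finitely many values. Clémençon and Laforgue (2022) give nonasymptotic bounds for Vardi's estimator. For the same estimator, known in chemistry as MBAR, Li, Van Koten, Dinner and Thiede (2023) analyze the asymptotic error. Micaletto (2026) gives finite-sample bounds for the normalizing constants. We know of no matching upper and lower bounds over all estimators when the samples are too small for the $W_i$ to be estimated.

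The bias in (1.2) is of the kind found by Neyman and Scott (1948). Ritov and Bickel (1990) showed in other models that a finite information bound need not be attainable. The form of $\kappa$ resembles the exponent found by Wu and Yang (2019) for estimating a support size, following Valiant and Valiant (2011). We borrow their use of Chebyshev polynomials, and the moment matching method of Lepski, Nemirovski and Spokoiny (1999). In those problems the target is a sum or integral of functions of single coordinates. Here it depends on all the $F_i$ through an arbitrary graph, and the reduction to a one-dimensional approximation problem is the main step.

Section 2 states upper bounds, and Section 3 proves matching lower bounds. Section 4 contains examples, Section 5 the proofs for Section 2, and Section 6 some open problems.

*Two ways to combine the samples.* The first is to pretend that one observation $X_I$ is unbiased and to condition on the unordered data. For a set $S$ of indices not containing $I$, this gives
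$$\mathbb G_{I,S}(h)=\frac{\sum_\pi h(X_{\pi(I)})\prod_{i\in S}w_i(X_{\pi(i)})}{\sum_\pi\prod_{i\in S}w_i(X_{\pi(i)})}, \tag{1.5}$$
where $\pi$ ranges over the permutations of $S\cup\{I\}$. If $X_I$ really had law $G$, then (1.5) would be the conditional expectation of $h(X_I)$ given the unordered observations indexed by $S\cup\{I\}$. These weights occur in Tibshirani, Barber, Candès and Ramdas (2019). Harchaoui, Liu and Pal (2024) study a related ratio, for a fixed kernel, by orthogonal decompositions.

Write $\hat{\mathbb G}_n=\mathbb G_{1,\{2,\dots,n\}}$, and let $\tilde{\mathbb G}_n$ be the average of (1.5) over all $n2^{n-1}$ pairs $(I,S)$. Both are probability measures, and neither needs a graph condition in order to exist.

The second way applies to balanced designs. Suppose that $\phi_i$ is a positive multiple of $w_i$ and $\sum_i\phi_i\le1$. Move a particle at $x$ to an unused observation from sample $i$ with probability $\phi_i(x)$, and otherwise leave it in place. This Markov chain is reversible with respect to $G$. Related chains are used by Thiede, Van Koten, Weare and Dinner (2016) and, with estimated tuning constants, by Fotakis, Kalavasis and Tzamos (2022).

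The data guarantee about $m$ steps of this chain, while mixing may take $1/\gamma$ steps. However, we can follow many particles at once and estimate the first $m$ marginal laws accurately. Reversibility then allows us to extrapolate to equilibrium.

## 2. Main results: Upper bounds and efficiency

The letters $c$ and $C$ denote positive constants depending at most on $B$, unless stated otherwise.

*Arbitrary designs.* The first bound allows every observation to have its own weight function.

THEOREM 2.1. *Under Assumptions B, C and D, every $h\in L_2(G)$ satisfies*
$$E\{\tilde{\mathbb G}_n(h)-G(h)\}^2\le2B\Big\{\frac8{\gamma n}+2^{-\lfloor g/32\rfloor}\Big\}\operatorname{Var}_Gh .$$

*Balanced designs.* Here Theorem 2.1 gives consistency when $\gamma m\to\infty$. Replication of the weight functions allows us to go below this threshold.

THEOREM 2.2. *For each balanced design with $s\ge2$ there is an estimator $\mathbb T_n$, a signed measure computed from the data, the design, $B$ and $\gamma$, with the following property. Under Assumptions B and C, every $h:\mathbf X\to[0,1]$ satisfies*
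$$E|\mathbb T_n(h)-G(h)|\le C\{(\gamma n)^{-1/2}+e^{-c\kappa}\}.$$

REMARK 2.1. Samples of unequal sizes, all at least $m$, can be cut into blocks of size $m$. Discarding the remainders leaves a balanced design with at least $n/2$ observations and constants $2B$ and $\gamma/2$.

*Efficiency.* When $g$ is large and exceeds $\log d$ by a fixed factor, the expansion of GVW holds for $\hat{\mathbb G}_n$. Assumption B is not needed for this.

THEOREM 2.3. *Suppose that Assumptions C and D hold, that $g\ge2$, and that*
$$\eta=g^{-1}+dg^{3/2}e^{-g}\le1.$$
*Then, with an absolute constant $C$, every $h\in L_2(G)$ satisfies*
$$E\Big|\sqrt n\{\hat{\mathbb G}_n(h)-G(h)\}-\frac1{\sqrt n}\sum_{i=1}^n\{\psi(X_i)-F_i(\psi)\}\Big|\le C\sigma(h)\sqrt\eta. \tag{2.1}$$

COROLLARY 2.1. *Let the design, $G$ and $h$ vary with $n$, subject to Assumptions C and D. Suppose that $g\to\infty$, that $g\ge(1+\varepsilon)\log d$ for a fixed $\varepsilon>0$, that $\sigma(h)>0$, and that $\|r(h-G(h))\|_\infty=o(\sqrt n\,\sigma(h))$. Then*
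$$\sqrt n\{\hat{\mathbb G}_n(h)-G(h)\}/\sigma(h)\to_dN(0,1).$$

For balanced designs with fixed $B$ and $\gamma$, the conditions on $g$ hold if $s\le\gamma n/(2B\log n)$.

## 3. Optimality of the rates

Fix $B$. Given a design and a function $h:\mathbf X\to[0,1]$, consider
$$\inf_T\sup_GE_G|T-G(h)|. \tag{3.1}$$
Let $R(n,d,\gamma)$ be the supremum of (3.1) over $h$ and designs with $n$ observations, where $G$ is subject to Assumptions B, C and D. Let $R^*(s,m,\gamma)$ be the supremum over $h$ and balanced designs, where $G$ is subject to Assumptions B and C. Write $\epsilon_n=\min\{1,(\gamma n)^{-1/2}\}$.

THEOREM 3.1 (Minimax rates). *Let $B\ge20$ and $0<\gamma\le2^{-9}$.*

(i) *For $s\ge2$, $m\ge1$ and $n=sm$,*
$$c(\epsilon_n+e^{-C\kappa})\le R^*(s,m,\gamma)\le C(\epsilon_n+e^{-c\kappa}).$$

(ii) *For $24\le d\le n$,*
$$c(\epsilon_n+e^{-Cg})\le R(n,d,\gamma)\le C(\epsilon_n+e^{-cg}).$$

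*The lower bounds hold on finite sample spaces, with $h$ the indicator of a point.*

Comparing the two terms gives the following thresholds.

COROLLARY 3.1. *Let the parameters vary in the ranges of Theorem 3.1, with $B$ fixed.*

(i) *$R^*\to0$ if and only if $\gamma m\min(m,\log s)\to\infty$. In contrast, $R\to0$ if and only if $g\to\infty$.*

(ii) *Suppose that $\gamma n\to\infty$. Then $\sqrt{\gamma n}\,R$ is bounded if $g\ge C\log d$, and tends to infinity if $d\to\infty$ and $g\le c\log d$. The same holds for $R^*$ with $(\gamma m,s)$ in place of $(g,d)$.*

For fixed $\gamma$, then, $n/\log n$ is the largest order of $s$ to which the $\sqrt n$ theory extends over all balanced designs.

PROOF OF THEOREM 3.1. The upper bounds follow from Theorems 2.1 and 2.2 and the trivial bound 1. We first prove the lower bound in (i), assuming only $\gamma\le2^{-7}$.

*The design.* Put $N=\lfloor s/2\rfloor$ and $p_0=8\gamma$. Let $\mathbf X$ consist of a point $o$ and points $x_j,y_j,z_j$, $1\le j\le N$. Take the $2N$ weight functions
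$$w_j=1_{\{x_j\}}+\tfrac121_{\{y_j\}},\qquad w_j'=\tfrac121_{\{y_j\}}+1_{\{z_j\}}+N^{-1}1_{\{o\}},$$
and add $1_{\{o\}}$ if $s$ is odd. For $\rho_j\in[1,2]$ and $p_j\in[p_0,1/8]$, let the masses of $G$ at $x_j,y_j,z_j,o$ be proportional to
$$\rho_j(1-p_j),\qquad2\rho_jp_j,\qquad\tfrac12-\rho_jp_j,\qquad N/2 .$$
The total is $N(1+\bar\rho)$, where $\bar\rho=N^{-1}\sum\rho_j$. The sampling distributions are
$$F_j=\delta_{x_j}+p_j(\delta_{y_j}-\delta_{x_j}),\qquad F_j'=\tfrac12(\delta_o+\delta_{z_j})+\rho_jp_j(\delta_{y_j}-\delta_{z_j}), \tag{a}$$
and
$$G=\frac{\sum_j(\rho_jF_j+F_j')}{N(1+\bar\rho)},\qquad G\{o\}=\frac1{2(1+\bar\rho)} . \tag{b}$$
Since $2N\le s\le3N$ and $\delta_o\le2F_1'$, (b) gives $1/5\le r\le5$.

To check Assumption C, we may suppose that $f(o)=0$. Then $F_j'(f^2)\le2\operatorname{Var}_{F_j'}f$. Also
$$F_j\{(f-f(y_j))^2\}=p_j^{-1}\operatorname{Var}_{F_j}f,\qquad\rho_jf(y_j)^2\le p_j^{-1}F_j'(f^2).$$
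These imply
$$\rho_jF_j(f^2)+F_j'(f^2)\le5p_0^{-1}(\operatorname{Var}_{F_j}f+\operatorname{Var}_{F_j'}f).$$
Summing and using (b) gives $\operatorname{Var}_Gf\le7.5\,\mathcal E(f)/(p_0n)$, so Assumption C holds.

An estimator of $G\{o\}$, truncated to $[1/6,1/4]$, yields through (b) an estimator $\hat\rho\in[1,2]$ of $\bar\rho$ with at most 18 times its error. It therefore suffices to bound the risk for $\bar\rho$.

*The parametric term.* Take all $p_j=p_0$, and compare $\rho_j\equiv1$ with $\rho_j\equiv1+\epsilon_n/4$. Only the $F_j'$ change, each by a chi-square divergence of at most $2p_0(\epsilon_n/4)^2$. The total Kullback–Leibler divergence is at most $\gamma n\epsilon_n^2/2\le1/2$. Le Cam's two-point bound gives a risk of at least $c\epsilon_n$.

*The exponential term.* Let $k\ge1$ be an integer and let $\Lambda\in[2p_0,1/8]$. The Chebyshev polynomial $T_k$ satisfies
$$T_k\Big(\frac{1+u^2}{1-u^2}\Big)=\frac12\Big\{\Big(\frac{1+u}{1-u}\Big)^k+\Big(\frac{1-u}{1+u}\Big)^k\Big\},\qquad0\le u<1. \tag{3.2}$$
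Map its $k+1$ extreme points affinely into $[p_0,\Lambda]$. Lagrange interpolation at these points gives a signed measure $\nu$ with $\int q\,d\nu=q(0)$ for every polynomial $q$ of degree at most $k$. The masses of $\nu$ alternate in sign. Its total variation is therefore
$$\tau=T_k\Big(\frac{\Lambda+p_0}{\Lambda-p_0}\Big)\le\exp\big(3k\sqrt{p_0/\Lambda}\big), \tag{c}$$
where we used (3.2) with $u^2=p_0/\Lambda\le1/2$.

Define two priors under which the pairs $(p_j,\rho_j)$ are iid and $p_j\sim|\nu|/\tau$. Under the first, $\rho_j=2$ if $\nu\{p_j\}>0$ and $\rho_j=1$ otherwise. Under the second the two values are interchanged. Since $\int d\nu=1$, the prior means of $\bar\rho$ differ by $1/\tau$.

Let $Q_{\rho,p}$ be the law of the $2m$ observations belonging to one index $j$. By (a), it is a polynomial in $p$ of degree at most $2m$. Its constant term does not depend on $\rho$. Its coefficient of $p^l$ is a signed measure of norm at most $\binom{2m}l4^l$. The two mixture laws for this index differ by
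$$\tau^{-1}\int(Q_{2,p}-Q_{1,p})\,d\nu(p),$$
and every term of degree at most $k$ vanishes from this integral. The total variation distance between the mixture laws of all the data is thus at most
$$\Delta=N\sum_{l>k}\binom{2m}l(4\Lambda)^l .$$
The two means of $\hat\rho\in[1,2]$ differ by at most $\Delta$. Hence one of the two Bayes risks is at least
$$(\tau^{-1}-\Delta)/2. \tag{d}$$

Put $k_0=\lceil10^5(\log s+\gamma m)\rceil$. If $k_0<2m$, take $k=k_0$ and $\Lambda=k/(64m)$, which lies in $[2p_0,1/8]$. Then $\Delta\le N\sum_{l>k}(e/8)^l\le N2^{-k}$. By (c),
$$\tau\le\exp(68\sqrt{\gamma mk})\le2^{k/2},$$
so $\Delta\le1/(2\tau)$. If $k_0\ge2m$, take $k=2m$ and $\Lambda=1/8$. Then $\Delta=0$ and $\tau\le\exp(48m\sqrt\gamma)$. In both cases
$$\log\tau\le C\sqrt{\gamma m\min(m,k_0)}\le C\kappa,$$
and (d) proves (i).

*General designs.* We add uninformative observations to the preceding example. Take $N=\lfloor d/24\rfloor$, $s=2N$ and $m=\lceil64\gamma n/N\rceil$, and use the construction with $2^{-7}$ in place of $\gamma$. Now $p_0=1/16$, and every point other than $o$ has $G$-mass in $[1/(24N),1/N]$.

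The construction uses $2Nm\le128\gamma n+2N\le n/3$ observations. For each point other than $o$, add $\lfloor n/(9N)\rfloor$ observations whose weight is the indicator of that point. Give the remaining observations, at least $n/3$ in number, the weight $1_{\{o\}}$.

Every point other than $o$ now has $\bar F$-mass in $[1/(18N),1/(2N)]$, and $\bar F\{o\}\ge1/3$. So Assumption B holds. Also $\tilde w_i\le24N\le d$, and
$$\mathcal E(f)\ge2^{-7}\,2Nm\operatorname{Var}_Gf\ge\gamma n\operatorname{Var}_Gf.$$
The added observations are constants, so the risk is still at least $c\{(Nm)^{-1/2}+e^{-Cm}\}$. Here $m\le1+Cg$. If $g\le1$, this bound exceeds a positive constant. If $g>1$, then $m\le Cg$ and $Nm\le C\gamma n$. This proves (ii). □

## 4. Examples and applications

EXAMPLE 4.1 (Example 1.1 continued; failure of the MLE). Let $G\{0\}=p$ and $G\{j\}=(1-p)/s$. Then $r\equiv1$ and $\mathcal E(f)/n=p\,G\{(f-f(0))^2\}$. We may take $d=s$, $\gamma=p$ and $g=pm$. Thus $g$ is the expected number of observations linking a given sample to the others.

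First let $p=1/2$ and $s\to\infty$. For $0<u\le1$ we have $1/u\ge2-4(u-\frac12)+4(u-\frac12)^2$. Hence (1.2) gives
$$1/\mathbb G_n\{0\}-2\ge(1+o_p(1))\,s/n+O_p(n^{-1/2}).$$
Vardi's estimator is not $\sqrt n$-consistent once $s/\sqrt n\to\infty$. Corollary 2.1 applies to $\hat{\mathbb G}_n$ up to $s$ of order $n/\log n$.

Next let $p\to0$ and $s\to\infty$. Each sample contains no zero with probability $(1-p)^m$. If $g\le(1-\varepsilon)\log d$, the probability that $\mathbf G^*$ is strongly connected tends to zero. So in this example the constant in Corollary 2.1 is that of the connectivity threshold.

EXAMPLE 4.2 (Estimation without connectedness). Let $s\to\infty$, $m\ge\log s$ and $\gamma m=(\log s)^{-1/2}$. In Example 4.1 with $p=\gamma$, a fraction of the samples tending to one then form strong components of $\mathbf G^*$ by themselves.

Nor can the individual normalizing constants be estimated. In the design of Section 3 with $p_1=p_0$, changing $\rho_1$ from 1 to 2 doubles $G(w_1)/G(w_1')$. It changes the law of the data by at most $8\gamma m\to0$ in total variation.

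Nevertheless, Theorem 2.2 bounds the error for $G(h)$ by $C\exp\{-c(\log s)^{1/4}\}$, for every balanced design and every $G$ satisfying Assumptions B and C.

EXAMPLE 4.3 (Stratified regression with known slope). Let $Y=\theta^TZ+e$, where $\theta$ is known and $e\sim G$ is independent of $Z$. Suppose that a unit is retained with known probability $\pi(Y)\in[1/L,1]$. Given the retained covariates $z_i$, the residuals follow (1.1) with $w_i(e)=\pi(e+\theta^Tz_i)$. Typically all $n$ weight functions differ.

Since $1/L\le\tilde w_i\le L$, we may take $d=L$, $\gamma=1/L$ and $g=n/L^2$. The remainder in (2.1) is $o(\sigma(h))$ whenever $L^2\log(2L)=o(n)$. No condition on the covariates or on the smoothness of $\pi$ is needed.

## 5. Proofs

*A basic lemma.* Theorems 2.1 and 2.3 rest on the following inequality. It says that a symmetric statistic can depend only weakly on one unbiased observation hidden among biased ones.

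LEMMA 5.1. *Let $Y\sim G$ and $X_i\sim F_i$, $1\le i\le n$, be independent. Suppose that $F_i\le d\cdot G$ for all $i$, and that $\mathcal E(f)\ge gd\operatorname{Var}_Gf$ for all $f\in L_2(G)$. For a square integrable $Z$, put $z(y)=E(Z\mid Y=y)$.*

(i) *If $g\ge1$ and $Z$ is a symmetric function of $(Y,X_1,\dots,X_n)$, then*
$$\mathcal E(z)\le(1+8/g+e^2dg^{3/2}e^{-g})\operatorname{Var}Z .$$

(ii) *Let $\xi_1,\dots,\xi_n$ be further independent fair Bernoulli variables. Suppose that $Z$ is a function of $Y$ and the pairs $(\xi_i,X_i)$ which is unchanged by exchanging $Y$ and $X_i$ whenever $\xi_i=1$. If $J=\lfloor g/32\rfloor\ge1$, then*
$$\mathcal E(z)\le8(1+dJ2^{1-J})\operatorname{Var}Z .$$

PROOF. Let $E_j$ integrate out $X_j$ in case (i), and $(\xi_j,X_j)$ in case (ii). For $A\subset\{1,\dots,n\}$, define the Hoeffding component
$$z_A=\prod_{j\in A}(I-E_j)\prod_{j\notin A}E_j\,Z .$$
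Thus $z_\varnothing=z$. Below, $G$, $F_i$ and their variances act on the argument $y$ of $z_A$, and $E$ integrates out the other arguments. With sums over $|A|=k$, put
$$u_k=\sum_AE\operatorname{Var}_Gz_A,\qquad v_k=\sum_AE(Gz_A)^2,$$
$$a_k=\sum_A\sum_{i\notin A}E\operatorname{Var}_{F_i}z_A,\qquad b_k=\sum_A\sum_{i\in A}E\operatorname{Var}_{F_i}z_A,$$
$$c_k=\sum_A\sum_{i\in A}E(F_iz_A-Gz_A)^2 .$$
Then $a_0=\mathcal E(z)$, and orthogonality gives $\operatorname{Var}Z=\sum_{k\ge0}u_k+\sum_{k\ge1}v_k$. Since
$$\operatorname{Var}_{F_i}f+(F_if-Gf)^2=F_i\{(f-Gf)^2\}\le d\operatorname{Var}_Gf,$$
the hypotheses imply
$$a_k+b_k\ge gdu_k,\qquad b_k+c_k\le kdu_k. \tag{a}$$

(i) For $i\notin A$, the function $z_A+z_{A\cup\{i\}}$ is obtained from $Z$ by operating on arguments other than $y$ and $x_i$. It is therefore symmetric in these two. Integrating one of them against $F_i$, and using $E_iz_{A\cup\{i\}}=0$, gives
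$$z_A(x_i)-F_iz_A=(F_iz_{A\cup\{i\}})(x_i).$$
Consequently $a_{k-1}=\sum_{|A|=k}\sum_{i\in A}E(F_iz_A)^2$. By Minkowski's inequality,
$$\sqrt{a_{k-1}}\le\sqrt{kv_k}+\sqrt{c_k}. \tag{b}$$

For $1\le k\le g$, (a) gives $a_k+b_k\ge(g/k)(b_k+c_k)$, and hence $c_k\le ka_k/g$. Put $K=\lfloor g\rfloor$ and $\beta_k=k!/g^{k-1}$. Iterate (b), using $c_K\le Kdu_K$ at the last step, to get
$$\sqrt{a_0}\le\sum_{k=1}^K\sqrt{\beta_kv_k}+\sqrt{d\beta_Ku_K}.$$
The $\beta_k$ are nonincreasing for $k\le K$. Thus $\sum_{k\le K}\beta_k\le1+2/g+g(6/g^2)=1+8/g$. The bound $K!\le e\sqrt K(K/e)^K$ gives $\beta_K\le e^2g^{3/2}e^{-g}$. The Cauchy–Schwarz inequality now proves (i).

(ii) For $i\notin A$, the symmetry on $\{\xi_i=1\}$ gives
$$z_A(y)-z_A(x)=z_{A\cup\{i\}}(x;1,y)-z_{A\cup\{i\}}(y;1,x).$$
Square this and integrate $x$ and $y$ against $F_i$. Since $P(\xi_i=1)=1/2$,
$$E\operatorname{Var}_{F_i}z_A\le4EF_i(z_{A\cup\{i\}}^2)\le8E\{(Gz_{A\cup\{i\}})^2+d\operatorname{Var}_Gz_{A\cup\{i\}}\}.$$
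Hence $a_{k-1}\le8k(v_k+du_k)$. By (a), $a_k\ge(g-k)du_k$, so $8kdu_k\le a_k/2$ for $k\le J$. Iteration yields
$$a_0\le8\sum_{k=1}^Jk2^{1-k}v_k+8J2^{1-J}du_J .$$
Since $k2^{1-k}\le1$, this proves (ii). □

*Proofs for arbitrary designs.*

PROOF OF THEOREM 2.1. Let $Y\sim G$ be independent of the data, and let $Z_S$ be (1.5) with $Y$ in place of $X_I$. Put $Z=Z_S$ for the random set $S=\{i:\xi_i=1\}$. By Jensen's inequality and $\sum_I\tilde w_I\le nB$,
$$E\{\tilde{\mathbb G}_n(h)-G(h)\}^2\le\frac1{n2^{n-1}}\sum_S\sum_{I\notin S}E\big[\tilde w_I(Y)\{Z_S-G(h)\}^2\big]\le2B\operatorname{Var}Z .$$
Since $Z$ is a conditional expectation of $h(Y)$, its variance is at most $\operatorname{Var}_Gh$. This settles the case $g<32$. For the same reason,
$$(\operatorname{Var}Z)^2=\operatorname{Cov}_G(h,z)^2\le\operatorname{Var}_G(h)\,\mathcal E(z)/(gd).$$
For $g\ge32$, apply Lemma 5.1(ii), noting that $gd=\gamma n$ and $16J/g\le1$. □

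PROOF OF THEOREM 2.3. Let $Q$ be the law of the data when $F_1$ is replaced by $G$. Put $Z=\hat{\mathbb G}_n(h)$ and $z(y)=E_Q(Z\mid X_1=y)$. Under $Q$, $Z$ is the conditional expectation of $h(X_1)$ given the unordered sample. Hence
$$\operatorname{Var}_QZ=\operatorname{Cov}_G(h,z)=\langle U\psi,z\rangle_G\le\sigma(h)\{\mathcal E(z)/n\}^{1/2}.$$
Because $\operatorname{Var}_{F_1}f\le d\operatorname{Var}_Gf\le\mathcal E(f)/g$, deleting the first term of $\mathcal E$ leaves at least $(1-1/g)\mathcal E$. Apply Lemma 5.1(i) to $X_2,\dots,X_n$, with $g-1$ in place of $g$, to obtain
$$\operatorname{Var}_QZ\le(1+C\eta)\sigma^2(h)/n. \tag{a}$$

The statistic $L=n^{-1}\sum_i\{\psi(X_i)-F_i(\psi)\}$ is symmetric. Therefore
$$\operatorname{Cov}_Q(Z,L)=\operatorname{Cov}_Q(h(X_1),L)=\sigma^2(h)/n .$$
Also $G\{(\psi-F_1\psi)^2\}\le2d\operatorname{Var}_G\psi\le2d\sigma^2(h)/\gamma$, so $E_QL^2\le(1+2/g)\sigma^2(h)/n$. Together with (a), these give
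$$E_Q\{Z-G(h)-L\}^2\le C\eta\,\sigma^2(h)/n. \tag{b}$$

On symmetric events, the true law has density $\hat{\mathbb G}_n(\tilde w_1)$ with respect to $Q$. Apply (a) to $h=\tilde w_1$, for which $\sigma^2(h)/n\le1/g$ by (1.3). This shows that the density has second moment at most $1+C/g$ under $Q$. Now (2.1) follows from (b) and the Cauchy–Schwarz inequality. □

PROOF OF COROLLARY 2.1. The hypotheses give $\eta\to0$. The equation for $\psi$ reads
$$\psi=r\{h-G(h)\}+n^{-1}\sum_ir\tilde w_iF_i(\psi).$$
The last term is a convex combination of the numbers $F_i(\psi)$, and $F_i(\psi)^2\le d\operatorname{Var}_G\psi\le n\sigma^2(h)/g$. Hence $\|\psi\|_\infty=o(\sqrt n\,\sigma(h))$, and Lindeberg's theorem applies to the sum in (2.1). □

*Proof for balanced designs.*

PROOF OF THEOREM 2.2. Put $\ell=\min(m,\log s)$. If $\gamma m\ge\ell$, then $\kappa\le2\gamma m$, and $\mathbb T_n=\tilde{\mathbb G}_n$ works by Theorem 2.1 with $d=Bs$. So suppose that $\gamma m<\ell$. Then
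$$\kappa\le2\sqrt{\gamma m\ell}\le2\ell .$$
Let $k=\lfloor c_0\ell\rfloor$, where $c_0\le1/8$ will be chosen to depend only on $B$. If $k=0$, then $\kappa$ is bounded and any probability measure serves as $\mathbb T_n$. We may thus assume $k\ge1$, which forces $m\ge8$.

Arrange the data in $m$ independent rounds, each containing one observation from every sample.

*Step 1: Rough normalization.* Let $\theta_i$ be $1/m_0$ times the sum of $w_i$ over all observations in the first $m_0=\lfloor m/2\rfloor$ rounds. Then $\theta_i>0$ a.s., and $E\theta_i=s\bar F(w_i)\in[sW_i/B,BsW_i]$. Call $i$ *bad* if
$$\theta_i\notin[sW_i/(2B),\,2BsW_i].$$
The summands $w_i/(BsW_i)$ lie in $[0,1]$ and have total mean at least $m_0/B^2$. Chernoff's bound gives $P(i\text{ bad})\le2e^{-m_0/(8B^2)}$.

Define
$$\phi_i=\frac{w_i}{4B^2\theta_i},\qquad\bar\phi_i=\frac{\phi_i}{\max(1,\sum_j\phi_j)} .$$
For the analysis only, let $\phi_i^\circ=\tilde w_i/(2Bs)$ if $i$ is bad, and $\phi_i^\circ=\phi_i$ otherwise. Then
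$$\phi_i^\circ=\alpha_i\tilde w_i,\qquad\frac1{8B^3s}\le\alpha_i\le\frac1{2Bs},\qquad\sum_i\phi_i^\circ\le\frac12. \tag{a}$$
Considering separately the points where $\sum_{i\text{ bad}}\phi_i$ is at most $1/2$ and those where it is larger, we find
$$D:=\sum_i|\bar\phi_i-\phi_i^\circ|\le\sum_{i\text{ bad}}\{\phi_i^\circ+3\min(1,w_i/\theta_i)\}. \tag{b}$$

Let $\Psi_i(t)=\bar F\{\min(1,w_i/t)\}$. This is continuous and nonincreasing in $t>0$, and tends to zero as $t\to\infty$. Fix $u\ge2$. If $\Psi_i$ ever exceeds $u/s$, choose $t$ with $\Psi_i(t)=u/s$. The event $\Psi_i(\theta_i)>u/s$ implies $\theta_i<t$. On that event the sum of $\min(1,w_i/t)$ over the first $m_0$ rounds is less than $m_0$, although its mean is $m_0u$. By Chernoff's bound this has probability at most $e^{-u/8}$.

It follows that $E\Psi_i(\theta_i)^2\le C/s^2$. Using $G\le B\bar F$ and the Cauchy–Schwarz inequality in (b), we obtain
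$$E\,G(D)\le Ce^{-cm}. \tag{c}$$

*Step 2: The chain.* Number the remaining rounds $0,\dots,m_1$, where $m_1\ge m/4$. Let $X_{ij}$ be the observation from sample $i$ in round $j$. Let $\mu_0$ be the empirical measure of round 0, and define probability measures $\mu_j$ by
$$\mu_j(f)=\mu_{j-1}\Big\{\Big(1-\sum_i\bar\phi_i\Big)f\Big\}+\sum_i\mu_{j-1}(\bar\phi_i)f(X_{ij}).$$
Define $\mu_j^\circ$ in the same way from the $\phi_i^\circ$, with $\mu_0^\circ=\mu_0$.

Write $E'$ and $\operatorname{Var}'$ for moments conditional on the rounds used in Step 1. Then $E'\mu_j^\circ=\bar FP^j$, where $P$ is the Markov operator
$$Pf=f-\sum_i\alpha_i\tilde w_i\{f-F_i(f)\}.$$
It satisfies
$$\langle f,(I-P)f'\rangle_G=\sum_i\alpha_i\operatorname{Cov}_{F_i}(f,f'). \tag{d}$$
So $P$ is self-adjoint on $L_2(G)$ and preserves $G$. By (a) and Assumption C, its spectrum on functions of mean zero lies in $[0,1-\gamma_1]$, where $\gamma_1=\gamma/(8B^3)$. Moreover $E'\mu_j^\circ\le BG$.

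Markov kernels contract the variation norm. Telescoping therefore gives $\|\mu_j-\mu_j^\circ\|\le2\sum_{l<j}\mu_l^\circ(D)$. By (c), there is a $c_1>0$ depending only on $B$ such that
$$E\|\mu_j-\mu_j^\circ\|\le2Bm\,E\,G(D)\le Ce^{-c_1m}. \tag{e}$$

*Step 3: Variance.* We show by induction on $j$ that
$$\operatorname{Var}'\mu_j^\circ(f)\le3B\,G(f^2)/s\qquad\text{for all }f\in L_2(G). \tag{f}$$
For $j=0$ this holds with $B$ in place of $3B$. Suppose that it holds for all $l<j$. Since $G(\tilde w_i^2)\le Bs$, we then have $E'\mu_l^\circ(\tilde w_i)^2\le4B^2$ for $l<j$.

The variables
$$\mu_l^\circ(f)-\mu_{l-1}^\circ(Pf)=\sum_i\alpha_i\mu_{l-1}^\circ(\tilde w_i)\{f(X_{il})-F_i(f)\}$$
are martingale differences, and their summands are independent given the past. Apply this identity to $P^{j-l}f$ and sum over $l$. By (a) and (d),
$$\operatorname{Var}'\mu_j^\circ(f)\le\frac BsG(f^2)+\frac{2B}s\sum_{l\ge0}\langle P^lf,(I-P)P^lf\rangle_G .$$
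The last sum is at most $G(f^2)$, because $\sum_lx^{2l}(1-x)\le1$ on $[0,1]$. This proves (f).

*Step 4: Extrapolation.* Put $t=\lfloor m_1/k\rfloor\ge m/(8k)$ and $\delta=\frac12\min(1,\gamma_1t)$. On functions of mean zero, $P^t$ has spectrum in $[0,1-\delta]$. Define
$$q(x)=\sum_{l=0}^kq_lx^l=\frac{T_k(2x/(1-\delta)-1)}{T_k((1+\delta)/(1-\delta))},\qquad\mathbb T_n=\sum_{l=0}^kq_l\,\mu_{lt}.$$
Then $q(1)=1$, and (3.2) gives $|q|\le2e^{-2k\sqrt\delta}$ on $[0,1-\delta]$. The recursion $T_{l+1}(y)=2yT_l(y)-T_{l-1}(y)$ gives $\sum_l|q_l|\le11^k$.

Since $G(r^{-2})\le B$, the spectral theorem yields
$$\Big|E'\sum_lq_l\mu_{lt}^\circ(h)-G(h)\Big|=\big|\langle r^{-1},q(P^t)(h-G(h))\rangle_G\big|\le2\sqrt B\,e^{-2k\sqrt\delta}.$$
Combining this with (e) and (f),
$$E|\mathbb T_n(h)-G(h)|\le2\sqrt B\,e^{-2k\sqrt\delta}+C\,11^k(s^{-1/2}+e^{-c_1m}).$$
Choose $c_0$ so that $c_0\log11\le\frac12\min(\frac12,c_1)$. The second term is then at most $Ce^{-c\ell}$. Finally,
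$$k^2\delta\ge c\min(\ell^2,\gamma m\ell)=c\gamma m\ell,$$
so both terms are at most $Ce^{-c\kappa}$. □

## 6. Further problems

PROBLEM 6.1 (Constants). The constants in the upper and lower exponents of Theorem 3.1 do not match. In particular, we have found the order $n/\log n$ of the critical number of samples but not its leading constant.

PROBLEM 6.2 (Partial replication). Parts (i) and (ii) of Theorem 3.1 describe two extremes. What is the minimax rate if every weight function is repeated at least $m$ times, with $1\ll m\ll n/d$?

PROBLEM 6.3 (Uniformity in $h$). Our bounds concern one function at a time. A version of (2.1) that is uniform over a class of functions would extend the process limit theorem of GVW.

PROBLEM 6.4 (Computation). The recursion in the proof of Theorem 2.2 is cheap, but (1.5) is a ratio of permanents. Is there a comparably cheap estimator that satisfies Corollary 2.1 in its full range?
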